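# A One-Square Convergence Proof for Meta Curvature-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Curvature-Aware Minimization (MeCAM) trains a model with three gradients per step, taken at the current parameter and at two opposite perturbations of it. The main theorem of Chen *et al.* says that the averaged squared gradient norm at each of these points is $O(\log T/\sqrt T)$. Their proof runs three descent arguments and relies on Hessian approximations. A shorter route, available from work on biased gradient methods, first proves convergence at the iterates and then transfers it to the perturbed points. We show that a single stage suffices. Expanding one square bounds the gradient at *every* point of the perturbation ball by the inner product in the usual descent inequality, and one telescoping sum finishes the proof. This gives the full theorem with explicit constants, for every initial learning rate and all mixing weights. The same argument allows radii that decay as slowly as $t^{-1/4}$.

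## 1. Introduction

Neural networks often lose accuracy when the test domain differs from the training domains. One remedy is to steer training toward flat regions of the loss. Sharpness-Aware Minimization (SAM) [2] does this by evaluating the gradient at a perturbed parameter $\theta+\delta$. MeCAM, proposed by Chen *et al.* [1] for domain generalization, mixes the gradients at $\theta$, $\theta+\delta$, and $\theta-\delta$.

The main theoretical guarantee for MeCAM is Theorem 3.4 of [1], which gives the rate $O(\log T/\sqrt T)$ at all three points. Its proof follows the loss along each of the three sequences. This requires control of $\delta_{t+1}-\delta_t$, which is delicate because a normalized gradient can turn quickly near a stationary point.

We follow the loss along the iterates only. Its expected first-order decrease is proportional to $\langle a,b\rangle$, where $a$ is the current gradient and $b$ is the mean update direction. For any third vector $c$, the inequality $\|a+b-c\|^2\ge0$ says that

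$$
\|c\|^2\le 2\langle a,b\rangle+\|a-c\|^2+\|b-c\|^2 .
$$

If $c$ is the gradient anywhere within distance $\rho$ of the iterate, the last two terms are $O(\rho^2)$. The textbook proof for stochastic gradient descent (SGD) therefore bounds $\|c\|^2$ directly.

This paper makes three contributions. (1) We prove all three bounds of [1, Theorem 3.4] with one square, one descent inequality, and one sum. (2) With no extra step, we bound the largest gradient in the perturbation ball, for arbitrary perturbation directions and more slowly decaying radii. (3) We add a version without expectations, matching the form in which the theorem is printed in [1].

## 2. Related Work

### 2.1. SGD with Biased Gradients

Summing a descent inequality is the standard way to analyze nonconvex SGD; see Ghadimi and Lan [3]. Ajalloeian and Stich [4, Lemma 2] give such an inequality for biased gradients and step sizes at most $1/L$. Khanh *et al.* [5] treat deterministic SAM and its variants as inexact gradient methods. Adly and Le [6, Lemma 1] give a short deterministic descent estimate for an arbitrary perturbation, using polarization. We take the bias viewpoint and the telescoping sum from this literature. Its descent estimates concern the gradient at the iterate, whereas ours applies throughout the ball.

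### 2.2. Convergence of SAM

Zhuang *et al.* [7] obtain the rate $O(\log T/\sqrt T)$ for both the original and the perturbed loss. Their estimate of the angle between successive gradients is reused in [1]. Mi *et al.* [8] obtain this rate at the iterates when $\rho_0\le G\eta_0$. Si and Yun [9] treat independent and shared mini-batches, and show that a constant radius leaves an unavoidable term of order $\rho^2$.

The closest result is that of Li and Giannakis [10, Theorem 1]. For a sufficiently small constant step size, they bound the gradients at both the iterates and the perturbed points. They also observe that the direction of the perturbation is irrelevant. Neither that observation nor the quadratic dependence on the radius is new here. Our contribution is to reach the perturbed points without first proving convergence at the iterates.

## 3. Methodology

### 3.1. Preliminaries

#### 3.1.1. Problem Definition

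Let $f:\mathbb R^k\to\mathbb R$ be the training loss and $\|\cdot\|$ the Euclidean norm. We assume:

**(A1)** $\nabla f$ is $L$-Lipschitz, and $f\ge f_{\min}>-\infty$.

Integrating $\nabla f-\nabla f(x)$ along the segment from $x$ to $y$ gives the usual estimate

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \tfrac L2\|y-x\|^2. \tag{1}
$$

The initial parameter $\theta_1$ is fixed, and $\Delta=f(\theta_1)-f_{\min}$. We write $\mathbb E_t$ for expectation given the history before step $t$, which includes $\theta_t$.

#### 3.1.2. Update of MeCAM

At step $t$, the algorithm chooses a perturbation with $\|\delta_t\|\le\rho_t$. MeCAM uses a normalized gradient, but we allow any such random vector. For $s\in\{0,+1,-1\}$, it observes an estimate $g_t^s$ of $\nabla f(\theta_t+s\delta_t)$. These are called $g_t$, $g_t^{sam}$, and $g_t^{meta}$ in [1]. The update is

$$
\theta_{t+1}=\theta_t-\eta_tv_t,\qquad
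v_t=(1-\alpha-\beta)g_t^0+\alpha g_t^{+1}+\beta g_t^{-1}. \tag{2}
$$

The weights $\alpha,\beta$ are arbitrary real numbers. Put

$$
W=|1-\alpha-\beta|+|\alpha|+|\beta|\ge1 .
$$

Every tuned configuration in [1] has $W=1$. For all $t$ and $s$, we assume:

**(A2)** $\mathbb E_t[\,g_t^s-\nabla f(\theta_t+s\delta_t)\,]=0$.

**(A3)** $\|g_t^s\|\le G$, where $G>0$.

These are the hypotheses of [1]. Smoothness and (A3) appear in the statement of its theorem. The lower bound, unbiasedness, and the update (2) with $\beta=\alpha$ appear in its proof. As in that theorem, all three gradients belong to $f$. The Adam base optimizer and the MixStyle loss used in the experiments of [1] are outside this setting.

### 3.2. Stationarity Metric

We measure stationarity on the entire perturbation ball:

$$
\Gamma_t=\max_{\|z-\theta_t\|\le\rho_t}\|\nabla f(z)\|. \tag{3}
$$

The product $\rho_t\Gamma_t$ is the first-order flatness of Zhang *et al.* [11]. The following elementary inequality links $\Gamma_t$ to the decrease of the loss.

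**Lemma 3.1.** *For all $a,b,c\in\mathbb R^k$,*

$$
\|c\|^2\le 2\langle a,b\rangle+\|a-c\|^2+\|b-c\|^2. \tag{4}
$$

The case $c=a$ is the familiar polarization bound for biased gradient descent. Leaving $c$ free is what removes the transfer stage. We claim no novelty for the algebra itself.

### 3.3. Convergence of MeCAM

**Convergence analysis.** Our main statement is a single bound on $\Gamma_t$.

**Theorem 3.2.** *Assume (A1)–(A3). Let $\eta_t=\eta_0/\sqrt t$ with any $\eta_0>0$, and let the radii be numbers with $0\le\rho_t\le\rho_0t^{-1/4}$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\Gamma_t^2\le\frac{C_1+C_2\log T}{\sqrt T}, \tag{5}
$$

*where*

$$
C_2=W^2(\eta_0LG^2+5L^2\rho_0^2),\qquad C_1=\frac{2\Delta}{\eta_0}+C_2 .
$$

The proof is in Supplementary Material A. The schedule $\rho_t=\rho_0/\sqrt t$ is allowed, and the ball in (3) contains $\theta_t$ and $\theta_t\pm\delta_t$. Hence

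$$
\frac1T\sum_{t=1}^T\mathbb E\,\|\nabla f(\theta_t+s\delta_t)\|^2\le\frac{C_1+C_2\log T}{\sqrt T},
\qquad s=0,+1,-1. \tag{6}
$$

These are the three assertions of [1, Theorem 3.4], with one pair of constants. The supplement of [1] also bounds the weighted combination of the three true gradients. That follows too, since the combination has norm at most $W\Gamma_t$.

**Pathwise analysis.** The theorem in [1] is printed without expectation signs, although its proof takes expectations. With exact gradients, MeCAM is deterministic and (6) is the printed statement. With noisy gradients, no fixed constants can serve on every sample path (Supplementary Material B). The following version does hold. It is not needed for Theorem 3.2.

**Proposition 3.3.** *In the setting of Theorem 3.2, let $D=4WG^2+2\eta_0LW^2G^2$ and $0<\zeta<1$. With probability at least $1-\zeta$, simultaneously for all $T\ge1$,*

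$$
\frac1T\sum_{t=1}^T\Gamma_t^2\le
\frac{C_1+2D+\frac D2\log\frac1\zeta+(C_2+2D)\log T}{\sqrt T}. \tag{7}
$$

Letting $\zeta\to0$ shows that the three printed bounds hold almost surely, with a finite random constant term and a deterministic coefficient of $\log T$.

## 4. Comparison

### 4.1. Comparison with the Original Proof

The proof in [1] uses three descent inequalities and three telescoping sums. It expands the perturbed gradients using the Hessian and omits the remainders. It also uses an approximate bound on the angle between successive gradients. Our proof uses one descent inequality and one sum, and contains no approximation. It needs no second derivative and never compares $\delta_t$ with $\delta_{t+1}$.

### 4.2. Comparison with the Biased-Gradient Route

We know of no other published proof for MeCAM itself. The simplest one we can assemble from earlier work combines the descent lemma of [4] with a passage to perturbed points, in the spirit of [10]. That lemma separates the update into its mean and its noise, and requires $\eta_t\le1/L$. For arbitrary $\eta_0$, the initial steps then need separate treatment.

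Assumption (A3) lets one avoid both complications. Even after this streamlining, the route has two stages. In the notation of the Introduction, it first sums

$$
\|a\|^2\le2\langle a,b\rangle+\|a-b\|^2
$$

to prove convergence at the iterates. It then sums

$$
\|c\|^2\le2\|a\|^2+2\|a-c\|^2
$$

to reach the perturbed points. Lemma 3.1 replaces both estimates, so the intermediate convergence theorem and the second summation disappear. It also puts the coefficient $2$ on $\langle a,b\rangle$, where composing these two estimates gives $4$.

This saving is smaller than the saving over [1]. What remains is the ordinary SGD proof, a Lipschitz bound, and one identity.

**Table 1.** Ingredients needed to obtain all three bounds.

| Ingredient | Proof in [1] | Streamlined biased-gradient route | This paper |
|---|---|---|---|
| Descent inequalities | 3 | 1 | 1 |
| Hessian and angle approximations | yes | no | no |
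| Separate convergence theorem at the iterates | yes | yes | no |
| Further argument for the perturbed points | yes | yes | no |

## 5. Conclusion

The convergence theorem for MeCAM follows from one square and the usual SGD telescoping sum. The argument uses only that the gradients are queried in a small ball and that their weights sum to one. It therefore applies unchanged to any finite number of query points. Two extensions are not treated here: (1) adaptive base optimizers, and (2) a meta-test loss that differs from the training loss.

---

# Supplementary Material

Section A contains the proofs, and Section B discusses the assumptions. By (A3), each $\theta_t$ lies in a fixed bounded set depending on $t$. Since $f(\theta_t)$ and $\Gamma_t$ are continuous functions of $\theta_t$, all expectations below are finite.

## A. Proofs

### A.1. Proof of Lemma 3.1

*Proof.* The right side of (4) minus the left side equals

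$$
\|a\|^2+\|b\|^2+\|c\|^2+2\langle a,b\rangle-2\langle a,c\rangle-2\langle b,c\rangle=\|a+b-c\|^2\ge0. \qquad\square
$$

### A.2. Proof of Theorem 3.2

*Proof.* Take $a=\nabla f(\theta_t)$, $b=\mathbb E_tv_t$, and $c=\nabla f(z)$, where $z$ attains the maximum in (3). By (A1) and (A2),

$$
\|c-a\|\le L\rho_t,\qquad \|\mathbb E_tg_t^s-a\|\le L\rho_t\quad(s=0,\pm1). \tag{8}
$$

Thus each $\mathbb E_tg_t^s$ is within $2L\rho_t$ of $c$. The weights in (2) sum to one, so $\|b-c\|\le2WL\rho_t$. Apply Lemma 3.1, and then (1) with $x=\theta_t$, $y=\theta_{t+1}$, and $\|v_t\|\le WG$:

$$
\begin{aligned}
\Gamma_t^2&\le2\langle a,b\rangle+5W^2L^2\rho_t^2\\
&\le\frac2{\eta_t}\bigl(f(\theta_t)-\mathbb E_tf(\theta_{t+1})\bigr)+\eta_tLW^2G^2+5W^2L^2\rho_t^2 .
\end{aligned}
$$

The last two terms total at most $C_2/\sqrt t$. Hence, for $t\le T$,

$$
\frac{\Gamma_t^2}{\sqrt T}\le\frac{\Gamma_t^2}{\sqrt t}\le\frac2{\eta_0}\bigl(f(\theta_t)-\mathbb E_tf(\theta_{t+1})\bigr)+\frac{C_2}t. \tag{9}
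$$

Take expectations and sum over $t\le T$. The loss terms telescope, giving

$$
\frac1{\sqrt T}\sum_{t=1}^T\mathbb E\,\Gamma_t^2\le\frac{2\Delta}{\eta_0}+C_2(1+\log T).
$$

Dividing by $\sqrt T$ gives (5). $\square$

### A.3. Proof of Proposition 3.3

*Proof.* We use the Azuma–Hoeffding inequality [12]: if $X_t$ are martingale differences with $|X_t|\le d_t$ for constants $d_t>0$, then for $x>0$,

$$
P\Bigl(\sum_{t\le T}X_t\ge x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum_{t\le T}d_t^2}\Bigr).
$$

Set $X_t=\frac2{\eta_0}\bigl(f(\theta_{t+1})-\mathbb E_tf(\theta_{t+1})\bigr)$ and $h_T=\sum_{t\le T}1/t$. Summing (9) without taking expectations gives

$$
\frac1{\sqrt T}\sum_{t=1}^T\Gamma_t^2\le\frac{2\Delta}{\eta_0}+C_2h_T+\sum_{t=1}^TX_t. \tag{10}
$$

Since $\|\nabla f(\theta_t)\|=\|\mathbb E_tg_t^0\|\le G$, inequality (1) yields

$$
|f(\theta_{t+1})-f(\theta_t)|\le\eta_tWG^2+\tfrac L2\eta_t^2W^2G^2\le\eta_tD/4 .
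$$

Therefore $|X_t|\le D/\sqrt t$. Choose $x=D\bigl(2h_T+\frac12\log\frac1\zeta\bigr)$. Then $x^2/(2D^2h_T)\ge2h_T+\log\frac1\zeta$. As $h_T\ge\log(T+1)$, we get

$$
P\Bigl(\sum_{t\le T}X_t\ge x\Bigr)\le\frac{\zeta}{(T+1)^2}.
$$

These probabilities sum to less than $\zeta$ over $T\ge1$. Outside the union of these events, (10) and $h_T\le1+\log T$ give (7) for every $T$. $\square$

## B. Discussion on Assumptions

**Shared mini-batches.** If one mini-batch $\mathcal B$ determines both $\delta_t$ and the gradients $g_t^s=\nabla f_{\mathcal B}(\theta_t+s\delta_t)$, then (A2) can fail for $s=\pm1$. Suppose instead that each $\nabla f_{\mathcal B}$ is $L$-Lipschitz and that $\mathbb E_tg_t^0=\nabla f(\theta_t)$, as in [10]. Then

$$
\|\mathbb E_tg_t^s-\nabla f(\theta_t)\|=\|\mathbb E_t[g_t^s-g_t^0]\|\le L\rho_t .
$$

So (8) still holds, and Theorem 3.2 and Proposition 3.3 remain valid with the same constants.

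**The lower bound is necessary.** For $f(\theta)=\theta$ on $\mathbb R$ with exact gradients, all other hypotheses hold, but every gradient has norm $1$.

**Fixed constants cannot cover every noisy path.** Let $f(\theta)=1+\sin\theta$ and $\theta_1=0$. Multiply each queried gradient by an independent variable that is uniform on $\{0,2\}$. Then (A1)–(A3) hold with $L=1$ and $G=2$. With probability $8^{-T}$, all multipliers in the first $T$ steps vanish. On this event the iterate does not move, and $\frac1T\sum_{t\le T}|f'(\theta_t)|^2=1$. A bound tending to zero must therefore involve an expectation, an exceptional event, or a random constant.
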